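# Integral Posiforms of Nonnegative Quadratic Pseudo-Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A posiform proves that a pseudo-Boolean function is nonnegative, and the posiforms of bounded degree define a hierarchy of relaxations of the Boolean Quadric Polytope. A posiform with integer coefficients also shows that the function counts something: the members of a fixed list of subcubes that contain its argument. We ask how much degree this integrality costs for an integer-valued quadratic function $f$ in $n$ variables.

If $f$ has a quadratic posiform, then it has an integral one of degree 3. If $f$ has a cubic posiform, then degree $\Omega(n)$ may be needed. If a constant $C$ may be added, the worst case over functions with a cubic posiform of $m$ terms lies between $\Omega(m/C)$ and $O(m\log C/C)$, for $2\le C\le m$. Finally, every integer program in standard form with nonnegative data and a feasible linear relaxation can be encoded in this question. In particular, for every fixed $\varepsilon>0$ it is NP-hard to distinguish integral degree at most 3 from integral degree at least $n^{1-\varepsilon}$, even when an integral cubic posiform of $3f$ is given.

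## Basic Notations and Definitions

Write $\mathbb B=\{0,1\}$ and $\mathbb N=\{0,1,2,\dots\}$. A *pseudo-Boolean function* (PBF) is a mapping $f:\mathbb B^n\to\mathbb R$. It is *quadratic* (a QPBF) if its unique multilinear polynomial has degree at most 2. By Möbius inversion, $f$ is integer-valued exactly when this polynomial has integer coefficients.

A *term* is a product of literals $x_i$ and $\bar x_i=1-x_i$, where the empty product is allowed. A *posiform* is a combination of terms with positive coefficients, and its *degree* is the largest number of literals in a term. The *real degree* $\deg_{\mathbb R}(f)$ of a nonnegative PBF is the least degree of a posiform representing it. The cones

$$\mathcal G_k=\{f \text{ a nonnegative QPBF}\mid \deg_{\mathbb R}(f)\le k\}$$

were compared with several other hierarchies in (Boros and Lari 2014). They consist of the inequalities valid for the relaxations of the Boolean Quadric Polytope given by the method of (Sherali and Adams 1990).

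We call a posiform *integral* if its coefficients are integers. Such a posiform is a list of terms, with repetitions, and $f(x)$ is the number of those that are true at $x$. For $f:\mathbb B^n\to\mathbb N$, the *integral degree* $\deg_{\mathbb Z}(f)$ is the least degree of an integral posiform of $f$. Clearly $\deg_{\mathbb Z}(f+g)\le\max\{\deg_{\mathbb Z}(f),\deg_{\mathbb Z}(g)\}$.

**Lemma 1** *Let $f:\mathbb B^n\to\mathbb N$.*

*(i) If $f$ depends on at most $k$ variables, then $\deg_{\mathbb Z}(f)\le k$.*

*(ii) If $\deg_{\mathbb Z}(f)\le k$, then $\deg_{\mathbb Z}\binom fj\le jk$ for all $j\in\mathbb N$.*

**Proof.** For (i), use the minterms in these $k$ variables. For (ii), add up the products of all $j$-element sublists of the list of terms. □

All posiforms displayed in (Boros and Lari 2014) have unit coefficients. This holds for the generators $uv$ and $uvw+\bar u\bar v\bar w$ of $\mathcal G_3$, and for the two extremal functions in six variables. It is natural to ask whether integrality can always be had, perhaps after a modest increase in the degree. We show that it can in $\mathcal G_2$ (Theorem 5), that it cannot in $\mathcal G_3$ (Theorems 6 and 9), and that it can at every fixed degree if a small additive loss is accepted (Theorem 7).

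At a fixed degree, the need for fractions is familiar. Roof duality is half-integral (Hammer, Hansen, and Simeone 1984; Boros and Hammer 2002), the cubic bound is that of the odd cycle inequalities (Boros, Crama, and Hammer 1992), and fractional weights help in soft arc consistency (Cooper et al. 2010). Our question differs in allowing the degree to grow. Integral posiforms of arbitrary degree serve as proofs for MaxSAT in (Filmus et al. 2023), and (Watson 2016) studies the analogous gap between nonnegative and binary rank.

The closest work we know is (Ikenmeyer and Pak 2022), which gives oracles relative to which halving, and related operations, lead out of #P. In our language, these are functions whose real degree is polylogarithmic and whose integral degree is not. Their Diagonalization Theorem, proved by Ramsey theory, also turns such questions about linear expressions into integer programs, and Theorem 9 owes its form to that idea. Here the functions are quadratic, their real degree is the least possible, and the lower bounds are linear or, for a fixed program and multiplier, within a logarithmic factor of linear.

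## Functions Built from Integer Programs

Both lower bounds use one family of QPBFs. A function in this family counts sources of flow in an expander, with fractional weights.

### Equations in three variables

**Lemma 2** *Let $\Lambda$ be a sum of $t$ expressions $\pm2^az$, where each $z$ is a binary variable and $0\le a\le L$. One can introduce $O(t+L)$ new binary variables and $O(t+L)$ homogeneous linear forms $\ell$, each with integer coefficients and at most three variables, such that:*

*(i) $\Lambda=\sum_\ell\mu_\ell\,\ell$, with integers $\mu_\ell$ of absolute value $O(t2^L)$;*

*(ii) a fixed rule extends every binary solution of $\Lambda=0$ to a binary solution of all equations $\ell=0$.*

**Proof.** For a half adder with inputs $\alpha,\beta$, take new variables $\gamma,\alpha',\beta',\sigma$ and the forms

$$\alpha-\gamma-\alpha',\qquad \beta-\gamma-\beta',\qquad \alpha'+\beta'-\sigma .$$

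Their sum is $\alpha+\beta-2\gamma-\sigma$. They vanish for $\gamma=\alpha\beta$, $\alpha'=\alpha\bar\beta$, $\beta'=\bar\alpha\beta$ and $\sigma=\alpha\oplus\beta$. A full adder consists of two half adders, whose carries $\gamma_1,\gamma_2$ are never both 1, and the form $\gamma_1+\gamma_2-\gamma$ for a new carry $\gamma$.

Add up the positive and the negative summands of $\Lambda$ separately, starting from the lowest weight. Use full adders while three bits of the current weight remain, and a half adder if two remain. This takes at most $t$ full adders and $O(L+\log t)$ half adders. Finally, include the differences of corresponding bits of the two totals, a missing bit being 0. Adding all forms with the appropriate signed powers of 2 gives (i), and running the adders gives (ii). □

### Closures in an expander

There is an absolute constant $\Delta$ such that, for every square $N$, one can construct in polynomial time a $\Delta$-regular multigraph $G=(V,E)$ on $N$ vertices whose nontrivial eigenvalues have absolute value at most $\Delta/10$. A fixed power of the Margulis–Gabber–Galil graph will do (Hoory, Linial, and Wigderson 2006). If $e(Z)$ is the sum of the entries of the adjacency matrix in $Z\times Z$, then

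$$e(Z)\le\Delta|Z|\left(\frac{|Z|}{N}+\frac1{10}\right). \tag{1}$$

The *closure* $\mathrm{cl}(K)$ of $K\subseteq V$ is obtained by repeatedly adding a vertex that has at least $\Delta/6$ edges into the current set. It is monotone in $K$.

**Lemma 3** *If $|K|,|K'|\le N/40$, then $|\mathrm{cl}(K)|\le2|K|$, and $G-\mathrm{cl}(K)-\mathrm{cl}(K')$ is connected.*

**Proof.** If the process reaches a nonempty set $Z$ of size $2|K|$, then $e(Z)\ge\Delta|Z|/6$. This contradicts (1), since $1/20+1/10<1/6$.

A vertex outside both closures has fewer than $\Delta/3$ edges into their union. Hence every component $Z$ of the remaining graph has $e(Z)>2\Delta|Z|/3$. By (1), it has more than $N/2$ vertices. □

### The construction

Let $A\in\mathbb N^{r\times s}$ have no zero row or column, let $0\ne b\in\mathbb N^r$, and put $d=2\sum_{i,j}A_{ij}$. Fix a square $N$ and an integer $L\ge1$. Orient the edges of $G$ arbitrarily, ignoring loops.

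For rows $i$, columns $j$, vertices $v$ and edges $e$, take binary variables $u_{jv}$ and integer variables $y_{je},\eta_{iv}\in[-2^L,2^L)$. Each integer variable abbreviates an expression $\sum_{a<L}2^a\beta_a-2^L\beta_L$ in its own binary variables $\beta_0,\dots,\beta_L$. Define

$$\Lambda_{jv}=\sum_{e\text{ leaving }v}y_{je}-\sum_{e\text{ entering }v}y_{je}+\sum_iA_{ij}\eta_{iv}-u_{jv}. \tag{2}$$

Apply Lemma 2 to each $\Lambda_{jv}$, writing $A_{ij}\eta_{iv}$ as $A_{ij}$ copies of $\eta_{iv}$. Let $j(\ell)$ be the column from which the form $\ell$ arises. With $M=\|b\|_\infty\max_\ell|\mu_\ell|$, put

$$f=\sum_{i,v}b_i\eta_{iv}+M\sum_\ell\ell^2. \tag{3}$$

This is an integer-valued QPBF with $f(0)=0$. It has $O(dNL)$ variables and forms.

**Lemma 4** *Let $p\ge1$ be an integer, and let $\lambda\ge0$ satisfy $A\lambda=pb$. Then*

$$pf=\sum_{j,v}\lambda_ju_{jv}+\sum_\ell\left(pM\ell^2+\lambda_{j(\ell)}\mu_\ell\,\ell\right), \tag{4}$$

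*and $f\in\mathcal G_3$. If $\lambda$ is integral, then $pf$ has an integral cubic posiform with $O(dNL)$ distinct terms.*

**Proof.** The flows cancel in $\sum_{j,v}\lambda_j\Lambda_{jv}$, which therefore equals $p\sum b_i\eta_{iv}-\sum\lambda_ju_{jv}$. This gives (4). As no column of $A$ is zero, $\lambda_j\le p\|b\|_\infty$. Also $\ell^2\ge|\ell|$, because $\ell$ is integer-valued. So every summand in (4) is a nonnegative function of at most three variables, and we expand it into minterms. □

Write $z=(y,\eta)$. A pair $(u,z)$, with $u$ binary and $z$ integral, is a *solution* if all forms (2) vanish. A solution with $\|z\|_\infty<2^L$ extends by Lemma 2 to a binary point $x(u,z)$ at which every $\ell$ vanishes.

A vertex $v$ *covers* the binary variables occurring in $\Lambda_{1v},\dots,\Lambda_{sv}$ and in their adders. Every variable is covered by some vertex. In $x(u,z)$, the variables covered by $v$ depend only on the entries of $(u,z)$ at $v$ and on its incident edges.

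## Relations between the Real and the Integral Degree

We start with the cone $\mathcal G_2$, where integrality is almost free.

**Theorem 5** *Every integer-valued $f\in\mathcal G_2$ has $\deg_{\mathbb Z}(f)\le3$, and this bound is attained.*

**Proof.** By the half-integrality of roof duality, an integer-valued function in $\mathcal G_2$ has a quadratic posiform with coefficients in $\frac12\mathbb Z$ (Hammer, Hansen, and Simeone 1984; Boros and Hammer 2002). After removing the integer parts of the coefficients, we may assume that $2f$ is a sum of distinct terms of degree at most 2.

Put $x_0=0$, and call $x_i\oplus x_j\oplus\sigma$, with $\sigma\in\mathbb B$, an *edge function* on the edge $ij$. Literals are edge functions, and so is the constant 1, on a loop. The coefficient of $x_ix_j$ in $f$ is an integer, so an even number of the terms involve both $x_i$ and $x_j$. The sum of two such terms is again an edge function. Thus $2f$ is a sum of edge functions over a multigraph on $\{0,\dots,n\}$.

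Since $2f$ is always even, all degrees in this multigraph are even, and so is the sum of the constants $\sigma$. Decompose the multigraph into cycles. Let $\chi_1,\dots,\chi_t$ be the edge functions along one cycle, and put $\pi_a=\chi_1\oplus\dots\oplus\chi_a$. The identity $\alpha+\beta=(\alpha\oplus\beta)+2\alpha\beta$ gives

$$\chi_1+\dots+\chi_t=\pi_t+2\sum_{a=2}^t\pi_{a-1}\chi_a .$$

Each product $\pi_{a-1}\chi_a$ is a 0-1 function of at most three variables. Each $\pi_t$ is a constant, and an even number of these constants equal 1. Summing over the cycles and dividing by 2 proves the bound.

For tightness, let $F$ be the edge set of the triangles $123$ and $456$, and take

$$f=\tfrac12\sum_{ij\in F}(x_ix_j+\bar x_i\bar x_j)=1+x_1x_2x_3+\bar x_1\bar x_2\bar x_3+x_4x_5x_6+\bar x_4\bar x_5\bar x_6 .$$

Consider the linear functional sending $1$ to $1$, each $x_i$ to $1/2$, each $x_ix_j$ with $ij\in F$ to $0$, and the other products to $1/4$. It vanishes on $f$ and on the twelve terms of the first expression. It is positive on all other terms of degree at most 2. So a quadratic posiform of $f$ uses only these twelve terms. Comparing linear coefficients forces every $\bar x_i\bar x_j$, $ij\in F$, to have coefficient $1/2$. □

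One degree higher, no bound independent of $n$ exists, even if any fixed common denominator is allowed.

**Theorem 6** *For every integer $q\ge2$ there is $c_q>0$ with the following property. For all large $n$ there is an integer-valued QPBF $f$ in $n$ variables, with $\min f=0$, such that $qf$ has an integral cubic posiform with at most $n/c_q$ distinct terms, while*

$$\deg_{\mathbb Z}(pf+C)\ge\frac{c_q\,n}{C+2}$$

*for all integers $0<p<q$ and $C\ge0$.*

The proof uses the standard local distributions for Tseitin systems modulo $q$ (Buss et al. 2001; Grigoriev 2001a). It also uses a negative binomial coefficient, as in the knapsack bound of (Grigoriev 2001b).

**Proof.** Take the function (3) with $A=(q)$, $b=(1)$ and the least $L$ such that $2^L>q+\Delta$. We omit row and column indices. There are $O_q(N)$ variables, and Lemma 4 gives the posiform of $qf$. Dummy variables do not change the integral degree, so it suffices to prove

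$$\deg_{\mathbb Z}(pf+C)>\frac{N}{80(C+2)}. \tag{5}$$

Fix a vertex $v_0$, and let $u$ be its indicator vector. For $w\in V$, choose $y$ uniformly among the flows with entries in $\{0,\dots,q-1\}$ whose net outflow at every $v\ne w$ is congruent to $u_v$ modulo $q$. Such flows exist because $G$ is connected. For $v\ne w$, define $\eta_v$ by $\Lambda_v=0$ and run the adders. Set all remaining variables to 0, and denote expectation by $\mathsf E_w$.

Let $|K|\le N/40$ and $w,w'\notin\mathrm{cl}(K)$. By Lemma 3, some path from $w$ to $w'$ avoids $K$. Adding a unit flow along it, modulo $q$, is a bijection between the two sample spaces, and it preserves the variables covered by $K$.

For a monomial whose variables are covered by such a set $K$, we may therefore define $\tilde{\mathsf E}$ as $\mathsf E_w$ for any $w\notin\mathrm{cl}(K)$. This does not depend on $K$, since two closures never exhaust $V$. Extend $\tilde{\mathsf E}$ linearly. It agrees with $\mathsf E_w$, for $w\notin\mathrm{cl}(K)$, on every function of the variables covered by $K$. In particular, it is nonnegative on terms of degree at most $N/40$.

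By (4), $f-1/q$ is a sum of functions, each of which involves only variables covered by one vertex $v$ and is zero almost surely under $\mathsf E_w$ for $w\ne v$. Hence

$$\tilde{\mathsf E}\left[(f-1/q)\,g\right]=0\qquad\text{whenever }\deg g+1\le N/40. \tag{6}$$

Let $h=pf+C$, $j=C+2$ and $k=\deg_{\mathbb Z}(h)$. We have $k\ge1$, since $f$ is not constant. Suppose that (5) fails, so that $2jk\le N/40$. Lemma 1(ii) then gives $\tilde{\mathsf E}\binom hj\ge0$.

On the other hand, put $\theta=C+p/q$. Then $\binom hj-\binom\theta j$ is $f-1/q$ times a polynomial of degree at most $2j-2$. By (6),

$$\tilde{\mathsf E}\binom hj=\frac{\theta(\theta-1)\cdots(\theta-C-1)}{j!}<0,$$

because exactly the last factor is negative. This contradiction proves (5). □

For these functions a cubic posiform certifies the exact minimum 0, whereas an integral posiform of degree $k$ certifies no lower bound better than $2-c_qn/k$. The next theorem shows that this loss is nearly the worst possible. The function in it need not be quadratic.

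**Theorem 7** *Let $f$ be an integer-valued PBF that has a posiform of degree $k\ge1$ with $m$ terms. For every $h\in\mathbb N$,*

$$\deg_{\mathbb Z}\left(f+h2^h\right)\le k\,2^{k+1}\left\lceil m/2^h\right\rceil .$$

The idea is to cancel fractional parts by sending them through the switching network of (Beneš 1965). Each switch costs at most one unit.

**Proof.** Add zero terms if necessary, and split the posiform into $2^h$ groups of $\lceil m/2^h\rceil$ terms. Expand each weighted term into exactly $2^k$ *items* $c_iX_i$, where $X_i$ is a monomial of degree at most $k$ and $c_i$ may be zero. The groups give a partition $\mathcal B$ of the items into $2^h$ blocks of size $w=2^k\lceil m/2^h\rceil$. For each block $B$, the function $f_B=\sum_{i\in B}c_iX_i$ is nonnegative.

For each monomial $X$, list its items as $i_1,\dots,i_t$. Put

$$\psi_{i_a}=(c_{i_1}+\dots+c_{i_a})X,$$

and let $\pi$ be the permutation with $\pi(i_a)=i_{a-1}$ for $a>1$ and $\pi(i_1)=i_t$. The function $c_iX_i-\psi_i+\psi_{\pi(i)}$ is zero unless $i=i_1$. In that case it is $X$ times its coefficient in $f$. So it is always integer-valued.

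For a set $B$ of items, let $[B](x)\in[0,1)$ be the fractional part of $\sum_{i\in B}\psi_i(x)$. For a partition $\mathcal P$, put $\Phi(\mathcal P)=\sum_{B\in\mathcal P}[B]$. Then

$$f=\sum_{B\in\mathcal B}\big(f_B-[B]+[\pi B]\big)+\Phi(\mathcal B)-\Phi(\pi\mathcal B).$$

Each summand of the first sum is integer-valued and greater than $-1$, hence nonnegative. It depends on at most $kw$ variables. It remains to show that

$$\deg_{\mathbb Z}\big(\Phi(\mathcal P)-\Phi(\mathcal P')+h2^h\big)\le2kw \tag{7}$$

for any two partitions $\mathcal P,\mathcal P'$ of the same $2^hw$ items into blocks of size $w$. Here (7) includes the assertion that the function takes values in $\mathbb N$.

We use induction on $h$, the case $h=0$ being trivial. Pair up the blocks of $\mathcal P$ into double blocks, and do the same in $\mathcal P'$. The items are the edges of a $2w$-regular bipartite multigraph between the two families of double blocks. By König's theorem, this graph splits into two $w$-regular spanning subgraphs, with edge sets $I_1$ and $I_2$. Intersecting the double blocks with $I_1$ and $I_2$ gives partitions $\mathcal Q$ and $\mathcal Q'$.

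If $B_1\cup B_2=C_1\cup C_2$ are the two divisions of a double block, then $[B_1]+[B_2]-[C_1]-[C_2]$ takes values in $\{-1,0,1\}$ and depends on at most $2kw$ variables. Therefore both

$$\Phi(\mathcal P)-\Phi(\mathcal Q)+2^{h-1}\qquad\text{and}\qquad\Phi(\mathcal Q')-\Phi(\mathcal P')+2^{h-1}$$

have integral degree at most $2kw$. By induction on $I_1$ and on $I_2$, so does $\Phi(\mathcal Q)-\Phi(\mathcal Q')+(h-1)2^h$. Adding the three functions gives (7). □

**Corollary 8** *Let $m$ be large and let $2\le C\le m$ be an integer. Over the integer-valued QPBFs having a cubic posiform with at most $m$ terms, the maximum of $\deg_{\mathbb Z}(f+C)$ lies between $\Omega(m/C)$ and $O(m\log C/C)$.*

**Proof.** Use Theorem 6 with $q=2$, and Theorem 7 with the largest $h$ such that $h2^h\le C$. □

The obstruction in Theorem 6 is a congruence. The proof cannot apply if $2f$ and $3f$ both have small integral degree, and one might expect that $f=3f-2f$ then has small integral degree too. This is false: arbitrary integer programs occur as obstructions.

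**Theorem 9** *Let $A\in\mathbb N^{r\times s}$ have no zero row or column, let $0\ne b\in\mathbb N^r$, and suppose that $A\lambda=b$ has a nonnegative real solution. Put $d=2\sum_{i,j} A_{ij}$. For every square $N\ge2d$ one can construct, in time polynomial in $N$ and the encoding length of $b$, an integer-valued $f\in\mathcal G_3$ in $O(dN\log N)$ variables such that, for every integer $p\ge1$:*

*(i) if $A\lambda=pb$ has a solution in $\mathbb N^s$, then $\deg_{\mathbb Z}(pf)\le3$;*

*(ii) otherwise, $\deg_{\mathbb Z}(pf)>N/(80\,d^3p\,\|b\|_1)$.*

We place sources at random and hide their paths in a random circulation. A similar device is used modulo 2 in (Göös and Pitassi 2018). We then show that each true term belongs to a single source, and that the numbers of terms per source solve the integer program.

**Proof.** Let $\nu\le d\Delta N$ be the number of entries of $z$. Take the function (3) with the least $L$ such that

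$$R=2^L-1>(120\,d^3\nu)^2 .$$

Then $L=O(\log N)$, and Lemma 4 gives $f\in\mathcal G_3$ and (i).

For (ii), put $B=2p\|b\|_1$. Suppose that $pf$ is the sum of a list of terms of degree at most $k\le N/(40d^3B)$. We must find $\lambda\in\mathbb N^s$ with $A\lambda=pb$. Repeated terms are treated as distinct members of the list. For each term $T$, fix a set $K_T$ of at most $k$ vertices covering its variables.

*Tokens.* For each row $i$, create two *twin packets*, each consisting of $A_{ij}$ tokens of type $j$ for every $j$. Let $D$ be the set of all $d$ tokens.

Call $U\subseteq D$ *balanced* if its vector of type counts is $A^T\theta$ for some $\theta\in\{0,1,2\}^r$, and put $\mathrm{val}(U)=p\,b^T\theta$. If $\lambda^*$ is a nonnegative real solution of $A\lambda=b$, then

$$\mathrm{val}(U)=p\sum_{a\in U}\lambda^*_{\mathrm{type}(a)} .$$

So the value is well defined and additive. The complement of a balanced set is balanced, and $\mathrm{val}(D)=B$.

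A *placement* is an injection $\omega:D\to V$. Let $u_U$ be the indicator vector of the pairs $(\mathrm{type}(a),\omega(a))$ with $a\in U$. By (4), if $U$ is balanced, then exactly $\mathrm{val}(U)$ terms are true at any point $x(u_U,z)$.

Let $H$ be a nonempty connected induced subgraph of $G$ containing $\omega(U)$, where $U$ is balanced. There is a solution $(u_U,\zeta)$ supported on $H$ with $\|\zeta\|_\infty\le d$. To obtain it, set $\eta_{iw}=\theta_i$ at one vertex $w$ of $H$, and let each token of $U$ send one unit of the flow of its type to $w$ along a path in $H$. Fix such a vector $\zeta(H,U)$, depending on $\omega$ only through its restriction to $U$. Adding or subtracting this solution changes no variable covered by a vertex outside $H$.

*A random point.* Let $\Xi(\rho)$ be the set of $\xi$ such that $(0,\xi)$ is a solution and $\|\xi\|_\infty\le\rho$. Put $\beta=1/(10d^2)$. There is a $\rho$ with $3d\le\rho\le R-2d$ and

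$$|\Xi(\rho-3d)|\ge(1-\beta)\,|\Xi(\rho)|. \tag{8}$$

Indeed, otherwise (8) fails for $\rho=3d,6d,\dots,3dt$, where $t=\lfloor(R-2d)/(3d)\rfloor\ge R/(6d)$. This gives

$$e^{\beta t}\le|\Xi(3dt)|\le(2R+1)^\nu\le e^{2\nu\sqrt R},$$

contrary to the choice of $R$.

Choose a placement $\omega$ and a vector $\xi\in\Xi(\rho)$ uniformly and independently, and let

$$x^*=x\big(u_D,\ \zeta(G,D)+\xi\big).$$

Exactly $B$ terms are true at $x^*$. The *trace* of a true term $T$ is the set of tokens placed in $\mathrm{cl}(K_T)$.

No trace is empty. Otherwise, subtracting the solution $(u_D,\zeta(G-\mathrm{cl}(K_T),D))$ would give a point at which $f=0$ and $T$ is still true. Here and below, all vectors $z$ have norm at most $\rho+2d\le R$, so they are within range.

*The main estimate.* We claim that for every balanced $U$,

$$\Pr\big[\text{at least }\mathrm{val}(U)\text{ true terms have their trace inside }U\big]\ge1-2\beta. \tag{9}$$

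For $\xi'\in\Xi(\rho-3d)$, let $\mathcal T(\xi')$ be the set of the $\mathrm{val}(U)$ terms that are true at $x(u_U,\zeta(G,U)+\xi')$. Let $K(\xi')$ be the union of their sets $K_T$, so that $|K(\xi')|\le Bk$. These objects depend on $\omega$ only through its restriction to $U$.

Call $\xi'$ *good* for $\omega$ if no token of $D\setminus U$ is placed in $\mathrm{cl}(K(\xi'))$. By Lemma 3, each $\xi'$ fails to be good with probability at most

$$d\cdot\frac{2Bk}{N-d}\le\beta .$$

Fix $\omega$, and map each good $\xi'$ to

$$\xi=\xi'+\zeta(G,U)+\zeta\big(G-\mathrm{cl}(K(\xi')),\,D\setminus U\big)-\zeta(G,D)\ \in\ \Xi(\rho). \tag{10}$$

At the resulting point $x^*$, the terms of $\mathcal T(\xi')$ are still true, and their traces lie inside $U$.

The map (10) is injective. Suppose that good vectors $\xi'$ and $\xi''$ give the same $\xi$. By Lemma 3, the graph

$$H=G-\mathrm{cl}(K(\xi'))-\mathrm{cl}(K(\xi''))$$

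is connected, and it contains $\omega(D\setminus U)$. Subtract $(u_{D\setminus U},\zeta(H,D\setminus U))$ from the solution defining $x^*$. At the new point, all terms of $\mathcal T(\xi')\cup\mathcal T(\xi'')$ are true, but only $\mathrm{val}(U)$ terms are true in total. Hence $\mathcal T(\xi')=\mathcal T(\xi'')$, so $K(\xi')=K(\xi'')$, and (10) gives $\xi'=\xi''$.

Averaging over $\omega$ and using (8), the probability in (9) is at least $(1-\beta)^2$. This proves the claim.

*Reading off the solution.* The *test sets* are the packets $P$, together with the sets $P-a+a'$, where $a\in P$ and $a'\notin P$ have the same type. They are balanced, and there are at most $d^2$ of them. Since $2d^2\cdot2\beta<1$, some outcome satisfies the event in (9) for all test sets and their complements. Fix such an outcome.

There are $B=\mathrm{val}(U)+\mathrm{val}(D\setminus U)$ traces, all nonempty. So for every test set $U$, exactly $\mathrm{val}(U)$ traces lie inside $U$, and no trace meets both $U$ and its complement.

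In particular, every trace lies within one packet $P$. Suppose that it contains a token $a$ and some other token. Choose $a'$ of the same type as $a$ in the twin of $P$. Then the test set $P-a+a'$ splits the trace, which is impossible. So all traces are singletons.

Let $\lambda_a$ be the number of true terms with trace $\{a\}$. Comparing $P$ with $P-a+a'$ gives $\lambda_a=\lambda_{a'}$ for tokens of the same type in different packets. Passing through the twin gives the same equality within a packet. Thus $\lambda_a$ depends only on the type $j$ of $a$, and we call it $\lambda_j$. A packet of row $i$ now yields $\sum_jA_{ij}\lambda_j=pb_i$, as required. □

For any $f$ and $k$, the multipliers $p$ with $\deg_{\mathbb Z}(pf)\le k$ are closed under addition. Every such set occurs, with a large gap in the degree.

**Corollary 10** *Let $\Sigma\ne\{0\}$ be an additive submonoid of $\mathbb N$. There is $c_\Sigma>0$ such that, for all large $n$, some integer-valued $f\in\mathcal G_3$ in $n$ variables satisfies*

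$$\deg_{\mathbb Z}(pf)\le3\quad\text{for }p\in\Sigma,\qquad \deg_{\mathbb Z}(pf)\ge\frac{c_\Sigma\,n}{p\log n}\quad\text{for }p\in\mathbb N\setminus\Sigma .$$

**Proof.** The monoid $\Sigma$ has finitely many positive generators. Apply Theorem 9 with these as the single row of $A$ and with $b=(1)$, and add dummy variables. □

For instance, $2f$ and $3f$ can both have integral cubic posiforms while $f$ needs degree $\Omega(n/\log n)$.

Membership in $\mathcal G_k$ is a linear program of polynomial size for fixed $k$. The integral degree behaves very differently.

**Corollary 11** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish integer-valued QPBFs with $\deg_{\mathbb Z}(f)\le3$ from those with $\deg_{\mathbb Z}(f)\ge n^{1-\varepsilon}$. This holds even if an integral cubic posiform of $3f$ is part of the input.*

**Proof.** Exact cover by triples is NP-complete when each element lies in exactly three triples (Gonzalez 1985). Let $A$ be the incidence matrix of elements and triples, and let $b$ be the all-ones vector. As $A\mathbf 1=3b$, Lemma 4 gives the posiform of $3f$. Apply Theorem 9 with $p=1$ and $N=d^{2\lceil3/\varepsilon\rceil}$. If there is an exact cover, then $\deg_{\mathbb Z}(f)\le3$. Otherwise $\deg_{\mathbb Z}(f)>N/(80d^4)$, which exceeds $n^{1-\varepsilon}$ for large $d$, since $n=O(dN\log N)$. □

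The following table collects the results for integer-valued QPBFs.

| Assumption | Quantity | Worst case |
|---|---|---|
| $f\in\mathcal G_2$ | $\deg_{\mathbb Z}(f)$ | $3$ |
| $f\in\mathcal G_3$ | $\deg_{\mathbb Z}(f)$ | $\Theta(n)$ |
| cubic posiform with $m$ terms, $2\le C\le m$ | $\deg_{\mathbb Z}(f+C)$ | between $\Omega(m/C)$ and $O(m\log C/C)$ |
| $2f$ and $3f$ have integral cubic posiforms | $\deg_{\mathbb Z}(f)$ | between $\Omega(n/\log n)$ and $n$ |

We do not know whether the logarithmic factors in the last two rows can be removed. Also, our examples are not extremal rays. We leave open whether a facet of the Boolean Quadric Polytope, scaled to coprime integer coefficients, can have bounded real degree and linear integral degree.
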